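# Regret in Stackelberg Security Games with Time-Varying Attack Intensities and Spread-Out Valuations

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Zhang, Wang and Ji (2026) prove $O(\sqrt T)$ regret for repeated security games with $N$ targets, $K$ attacker types, and up to $C$ followers per round who each attack up to $F$ targets. This work studies how far their dependence on the game can be improved when attackers' valuations are spread out. A game has *crowding* at most $\kappa$ if no type has more than $\kappa$ valuations in any window of width $1/N$.

Under full-information feedback, the minimax regret is $\widetilde\Theta\big(C\sqrt{T\min\{KF^2,NF,\kappa N\}}\big)$ for $K\ge2$, $8\le\kappa\le N$ and $T\ge K$. Under aggregate feedback and oblivious sequences, we prove an upper bound of $\widetilde O(CK\sqrt{\kappa NFT})$. We also construct a game of crowding at most 8 that forces regret $\Omega(CKF\sqrt T)$, provided $11\le K\le F$, $C\ge125KF$ and $T\ge C^4K^4F^2$.

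Under these conditions, with $F=\Theta(N)$ and constant $\kappa\ge8$, the two minimax rates are $\widetilde\Theta(C\sqrt{NT})$ and $\widetilde\Theta(CKN\sqrt T)$. Our algorithms are not computationally efficient.

## 1 Introduction

In a Stackelberg security game, a defender commits to a random choice of target to protect, and attackers respond after seeing the probabilities. Chen et al. (2026) study a repeated version in which the number of followers, their types and their attack intensities all change between rounds. They prove two regret bounds:

- $4CF\sqrt{K(F+1)T}$ when the defender learns each follower's type and intensity;
- $4CF\sqrt{dT\log|V|}$ when it sees only the number of attacks on each target.

Here $d\le KF$, and $V$ is a candidate set with $\log|V|=\widetilde O(N)$. Their lower bound $\Omega(C\sqrt T)$ uses two targets and leaves the dependence on $N$, $K$ and $F$ open.

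Both upper bounds treat all $F$ attacks of a follower as being under the defender's influence. Yet one resource intercepts at most one of them. The others can be affected only by reordering the follower's preferences, which is cheap only among targets of nearly equal value. If valuations are evenly spread over $[0,1]$, one resource redirects only $O(\sqrt N)$ of a follower's attacks. This raises the question of whether large attacks still make such games harder to learn.

The answer depends on the feedback. With full information, a single bound of $\widetilde O(C\sqrt{NT})$ holds at every intensity. With aggregate counts, attacks that the defender cannot influence can hide the ones it can, and a factor linear in $F$ is unavoidable.

**Table 1.** Rates for $F=\Theta(N)$ and constant crowding, omitting logarithms in $K$ and $N$. Our lower bounds require the conditions of Propositions 1 and 2.

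| Results | Feedback | Upper bound | Lower bound |
|---|---|---|---|
| Chen et al. (2026) | Full | $CN^{3/2}\sqrt{KT}$ | $C\sqrt T$ (two targets) |
| Exponential weights on $V$, as in Balcan et al. (2015) | Full | $CN^{3/2}\sqrt T$ | |
| **This work** | Full | $C\sqrt{NT}$ | $C\sqrt{NT}$ |
| Chen et al. (2026) | Aggregate | $CN^2\sqrt{KT}$ | $C\sqrt T$ (two targets) |
| **This work** | Aggregate | $CKN\sqrt T$ | $CKN\sqrt T$ |

**Our Contributions.**

***The full-information rate.*** We show that a strategy's payoffs against all types and intensities are determined, up to $O(\varepsilon)$, by a sample of $\widetilde O(\kappa N/\varepsilon^2)$ targets. This gives the upper bound of Theorem 1. Proposition 1 matches it up to logarithms when $K\ge2$, $\kappa\ge8$ and $T\ge K$.

***An improved guarantee from aggregate counts.*** Theorem 2 uses every target's count instead of the total payoff. It treats small and large changes of rank separately, and reduces the intensity factor from $F^{3/2}$ to $F^{1/2}$ at the cost of a factor $\sqrt{\kappa K}$.

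***A limit on further improvement.*** For $11\le K\le F$, many followers and long horizons, Proposition 2 gives a game of crowding at most 8 with regret $\Omega(CKF\sqrt T)$. When $F=\Theta(N)$, this same game is easier by a factor $\widetilde\Omega(K\sqrt N)$ under full information.

### 1.1 Related Works

**Online learning in Stackelberg games.** Balcan et al. (2015) introduced learning against adversarial sequences of known types, for single-target attacks. Bernasconi et al. (2023) and Balcan et al. (2025) reduce related problems to linear bandits. Personnat et al. (2025) give nearly tight type-feedback bounds for general multi-follower games with utilities in $[0,1]$. Korzhyk et al. (2011) study multi-target attackers offline. None of these works relates regret to the spacing of valuations.

**Tools for the upper bounds.** Our sampling argument is a form of Maurey's empirical method (Pisier, 1981). The tree of experts follows Cesa-Bianchi et al. (2017). Theorem 2 uses the information ratio of Russo and Van Roy (2016) with minimax duality (Bubeck et al., 2015; Lattimore and Szepesvári, 2019). It also borrows coordinatewise entropy (Bubeck and Sellke, 2020) and chained mutual information (Asadi et al., 2018; Gouverneur et al., 2024). The new ingredients are the sketch in Lemma 3 and the decomposition by rank displacement.

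**Lower bounds under bandit feedback.** Our testing argument follows those for linear bandits on the hypercube (Dani et al., 2007). Masking a signal with noise common to many coordinates appears in Cohen et al. (2017). Here the signal and the noise must both come from best responses in a game of low crowding, and the defender may play anywhere in the simplex.

## 2 RSSGs with Spread-Out Valuations

We use the repeated Stackelberg security game (RSSG) of Chen et al. (2026), with $N\ge2$ and $F\le N$. A strategy $w$ lies in the simplex $\mathcal W\subset\mathbb R^N$. An attack on target $j$ gives a type-$k$ follower and the defender the utilities

$$u^k_j(w)=\lambda_j^k(1-w_j)+\rho_j^kw_j,\qquad u^r_j(w)=\lambda_j^r(1-w_j)+\rho_j^rw_j,$$

where $\lambda_j^k,\rho_j^r\in[0,1]$ and $\rho_j^k,\lambda_j^r\in[-1,0]$ are known. We call $\lambda_j^k$ a *valuation*.

Type $k$ ranks targets by decreasing $u_j^k(w)$. Ties are broken in the defender's favor and then by index. Let $\pi_k(j,w)$ be the rank of $j$. A follower of intensity $l\le F$ attacks the first $l$ targets, and the defender receives the sum $f_l^k(w)$ of their utilities $u_j^r(w)$.

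Round $t$ has $m_{kl}(t)$ followers of type $k$ and intensity $l$, and at most $C$ in total. Payoff and regret are

$$r_t(w)=\sum_{k,l}m_{kl}(t)f_l^k(w),\qquad R(T)=\max_{w\in\mathcal W}\sum_{t=1}^Tr_t(w)-\sum_{t=1}^Tr_t(w(t)).$$

Under *full information*, the counts $m_{kl}(t)$ are revealed after the round. They may depend on the past, but not on the defender's current randomness. Under *aggregate feedback*, the sequence is fixed before play, and the defender sees only the number $\nu_j(t)$ of attacks on each target.

Write $\Lambda=\log(2KN)$. Tildes hide powers of $\Lambda$ only, and all implicit constants are absolute.

**Lemma 1** (Chen et al., 2026, Lemma 1). *Every game has a set $V\subset\mathcal W$ with $|V|\le\binom{N+K\binom N2}{N-1}$ that contains a best fixed strategy for every follower sequence. In particular, $\log|V|=O(N\Lambda)$.*

**Definition 1.** A game has *crowding at most $\kappa$*, for an integer $\kappa\ge1$, if for every type $k$ each interval $[a,a+1/N)$ contains $\lambda_j^k$ for at most $\kappa$ targets $j$.

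Every game has crowding at most $N$. If each type's valuations are pairwise at least $1/(\kappa N)$ apart, the crowding is at most $\kappa$. In a game of crowding at most $\kappa$,

$$\text{a closed interval of length }x\text{ contains at most }\kappa(1+Nx)\text{ valuations of any type.}\tag{2.1}$$

Random games have low crowding. Suppose each type's valuations are independent with densities at most $\phi$. Each cell $[i/N,(i+1)/N)$ then holds at most $\phi$ of them in expectation, and each window meets at most two cells. Chernoff and union bounds give crowding $O(\phi+\log(KN/\beta))$ with probability at least $1-\beta$.

## 3 The Reach of One Defense Resource

Let $\pi_k^0$ rank the targets by decreasing $\lambda_j^k$, with ties broken arbitrarily.

**Lemma 2** (Rank displacement). *If the crowding is at most $\kappa$, then for all $k$ and $w\in\mathcal W$,*

$$\sum_j|\pi_k(j,w)-\pi_k^0(j)|\le6\kappa N.$$

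*Proof.* Suppose $i$ precedes $j$ in $\pi_k^0$ but follows it under $w$. Then

$$\lambda_i^k\ge\lambda_j^k\ge u_j^k(w)\ge u_i^k(w)\ge\lambda_i^k-2w_i.$$

By (2.1), there are at most $\sum_i\kappa(1+2Nw_i)=3\kappa N$ such inverted pairs. A target's displacement is at most the number of inverted pairs containing it. ∎

Replacing $v$ of a follower's targets inverts at least $v^2$ pairs, so payoffs vary across strategies by only $O(\sqrt{\kappa N})$ per follower. Exponential weights on $V$ would therefore give regret $\widetilde O(CN\sqrt{\kappa T})$. The next lemma saves a further factor $\sqrt N$. Define the *diameter* of a set of strategies as the maximum of $|f_l^k(w)-f_l^k(w')|$ over all $k,l$ and all $w,w'$ in the set.

**Lemma 3** (Strategy compression). *Suppose the crowding is at most $\kappa$, and let $\bar\kappa=\min\{\kappa,F\}$. For $1\le\varepsilon\le F$, the set $V$ has a partition into $\exp(O(\Lambda^3N\bar\kappa/\varepsilon^2))$ classes of diameter at most $14\varepsilon$.*

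The proof, in Appendix A, samples heavily covered targets more often, because these are the ones that can move far in a ranking.

## 4 Online Learning with Full Information Feedback

Algorithm 1 learns at all scales of Lemma 3 simultaneously.

> **Algorithm 1: Exponential weights on a tree of strategies**
>
> 1. Start with root $V$. For $\varepsilon=2^{\lfloor\log_2F\rfloor},\dots,2,1$, split every current leaf by the scale-$\varepsilon$ partition of Lemma 3. Finally split every leaf into singletons.
> 2. Each internal node runs exponential weights over its children. A child's payoff is the expected payoff of the strategy reached by descending randomly from that child.
> 3. In each round, descend randomly from the root, play the strategy reached, and update all nodes.

**Theorem 1** (Full-information regret). *In every game of crowding at most $\kappa$, Algorithm 1 satisfies*

$$\mathbb E[R(T)]=O\big(C\Lambda^{5/2}\sqrt{N\min\{\kappa,F\}\,T}\big).$$

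*In every game, online gradient ascent achieves $\mathbb E[R(T)]\le2CF\sqrt{KT}$.*

The better of these bounds is optimal up to the logarithmic factor.

**Proposition 1** (Full-information lower bound). *Let $K\ge2$, $8\le\kappa\le N$, $1\le F\le N$, $C\ge1$ and $T\ge K$. There is a game of crowding at most $\kappa$ in which every algorithm has, on some oblivious sequence,*

$$\mathbb E[R(T)]=\Omega\Big(C\sqrt{T\min\{KF^2,NF,\kappa N\}}\Big).$$

The proofs are in Appendices B and C.

## 5 Learning under partial information

### 5.1 Rank coordinates

Let $x(t)\in\mathbb R^{KF}$ have entries $x_{kl}(t)=\sum_{l'\ge l}m_{kl'}(t)$. Let $e_{kl}$ be the standard basis vectors, with $e_{kl}=0$ for $l>F$. Then

$$\nu_j(t)=\langle a_j(w(t)),x(t)\rangle\in[0,C],\qquad a_j(w)=\sum_ke_{k,\pi_k(j,w)}.$$

Each target thus poses its own linear bandit problem. Rank changes of size about $s$ involve $O(Ks)$ coordinates per target. By Lemma 2, a strategy makes only $O(K\kappa N/s)$ such changes over all types and targets. Dimension and entropy therefore move in opposite directions as $s$ grows, and their product does not depend on $s$.

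### 5.2 Regret guarantee

**Theorem 2** (Regret under aggregate feedback). *For every game of crowding at most $\kappa$ and every $T$, there is an algorithm that satisfies, on every oblivious sequence,*

$$\mathbb E[R(T)]=O\big(CK\sqrt{\kappa NFT}\,\log^{3/2}(2N)\big).$$

The algorithm is an optimal mixed strategy in a finite zero-sum game between policies and follower sequences. Appendix D bounds the value of that game.

We next show that spread-out valuations cannot remove the factor $F$. Take two followers that share a marginal target, and let a hidden bit decide which of them attacks it. The counts do not show this bit. Covering a "switch" target shifts one follower's ranking by a single place and exposes the bit. One switch can do this on $\Theta(F)$ targets at once, while other followers mask the result with noise of size $\Theta(C)$. Rotating the switches through the rankings of different types lets $\Theta(K)$ switches act on the same targets.

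**Proposition 2** (Aggregate-feedback lower bound). *Let $11\le K\le F\le N$, $C\ge125KF$ and $T\ge C^4K^4F^2$. There is a game of crowding at most 8 in which every algorithm using aggregate feedback has, on some oblivious sequence,*

$$\mathbb E[R(T)]=\Omega(CKF\sqrt T).$$

The proof is in Appendix E. Combining the four results gives the following.

**Corollary 1.** *Fix $\kappa\ge8$, let $F=\Theta(N)$, and assume the conditions of Proposition 2. Over games of crowding at most $\kappa$, the minimax regret is $\widetilde\Theta(C\sqrt{NT})$ with full information and $\widetilde\Theta(CKN\sqrt T)$ with aggregate feedback.*

## 6 Conclusion

Spread-out valuations remove the cost of attack intensity under full information, but leave a cost linear in $F$ under aggregate feedback. Outside the regime of Corollary 1, our aggregate bounds differ by a factor $\widetilde O(\sqrt{\kappa N/F})$, and the lower bound does not cover few followers or short horizons. The upper bounds apply to random games with high probability. The lower bounds concern specific games, and we do not claim that they hold for random ones.

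## A Proof of the compression lemma

**Step 1: Remove ties.** Define scores $s_j^k(w)=u_j^k(w)+\eta u_j^r(w)-\eta^2j$. Since $V$ is finite, we can choose $\eta>0$ so small that:

- for every $w\in V$, the scores strictly decrease along the ranking $\pi_k(\cdot,w)$;
- $|s_j^k(w)-u_j^k(w)|\le1/N$ on $[0,1]^N$.

Each score is an affine function of $w_j$ alone.

Fix $w\in V$. For a type $k$ and a threshold $\tau\in\mathbb R\cup\{+\infty\}$, put

$$A_\tau=\{j:s_j^k(w)\ge\tau\},\qquad G_\tau=\sum_{j\in A_\tau}\lambda_j^r.$$

Call $\tau$ *relevant* if $|A_\tau|\le F$. If $|A_\tau|=l$, then $f_l^k(w)-G_\tau\in[0,2]$, because $\sum_jw_j=1$.

**Step 2: Choose reference sets.** If $\kappa\le F$, let $B_\tau=\{j:s_j^k(0)\ge\tau\}$ and $\alpha_j=\kappa(3+4Nw_j)$. Otherwise let $B_\tau=\varnothing$ and $\alpha_j=F$. In both cases $\alpha_j$ does not depend on $k$, and $\sum_j\alpha_j\le7N\bar\kappa$. For every relevant $\tau$ and every $\alpha\ge0$,

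$$|\{j\in A_\tau\triangle B_\tau:\alpha_j\le\alpha\}|\le\alpha.\tag{A.1}$$

This is immediate in the second case. In the first case, $j\in A_\tau\triangle B_\tau$ implies $|\lambda_j^k-\tau|\le2w_j+1/N$. By (2.1), at most $\kappa(3+4Nx)$ such targets have $w_j\le x$, which is (A.1).

By (A.1), the $i$-th smallest $\alpha_j$ in $A_\tau\triangle B_\tau$ is at least $i$. Hence

$$\sum_{j\in A_\tau\triangle B_\tau}1/\alpha_j\le1+\log N.\tag{A.2}$$

**Step 3: Sample targets.** If $\alpha_j\le\varepsilon$, set $p_j=0$. Otherwise let $p_j$ be $\min\{1,16\Lambda^2\alpha_j/\varepsilon^2\}$ rounded up to a power of two. Include each $j$ in a set $J$ independently with probability $p_j$. Estimate $|A_\tau|$ by

$$\widehat R_\tau=|B_\tau|+\sum_{j\in J}\frac{\mathbf 1[j\in A_\tau]-\mathbf 1[j\in B_\tau]}{p_j}.$$

Define an estimate $\widehat G_\tau$ of $G_\tau$ in the same way, weighting target $j$ by $\lambda_j^r$.

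For relevant $\tau$, each estimator has bias at most $\varepsilon$ by (A.1). Its variance is at most $\varepsilon^2(1+\log N)/(16\Lambda^2)$ by (A.2). Each centered summand has absolute value at most $\varepsilon/(16\Lambda^2)$. Bernstein's inequality bounds the probability of deviating from the mean by more than $\varepsilon$ by

$$2\exp\Big(-\frac{8\Lambda^2}{\log N+4/3}\Big)\le2(2KN)^{-4}.$$

For each type, the pair $(A_\tau,B_\tau)$ takes at most $2N+1$ values. So with probability greater than $1/2$, all estimators at relevant thresholds have error at most $2\varepsilon$. By Markov's inequality, with probability at least $1/2$,

$$|J|\le n:=\lfloor448\Lambda^2N\bar\kappa/\varepsilon^2\rfloor.$$

Fix a set $J$ with both properties.

**Step 4: Decode the payoffs.** The *sketch* of $w$ consists of $J$, the values $(p_j)_{j\in J}$, and, for each type, the relative order (including ties) of the numbers

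$$s_j^k(w)\ \ (j\in J),\qquad s_j^k(0)\ \ (1\le j\le N).$$

Given $k$ and $l$, let $\hat\tau$ be the largest of these numbers, or $+\infty$, at which $\widehat R_{\hat\tau}\ge l-2\varepsilon$. The sketch determines $\widehat G_{\hat\tau}$.

Let $\tau^*$ be the $l$-th largest score under $w$, so that $\widehat R_{\tau^*}\ge l-2\varepsilon$. The estimators do not change when $\tau^*$ is raised to the nearest listed number at or above it, or to $+\infty$ if there is none. Hence $\hat\tau$ exists and $\hat\tau\ge\tau^*$.

It follows that $\hat\tau$ is relevant, $A_{\hat\tau}\subseteq A_{\tau^*}$, and $|A_{\hat\tau}|\ge l-4\varepsilon$. Therefore $|\widehat G_{\hat\tau}-G_{\tau^*}|\le6\varepsilon$. Two strategies with the same sketch have payoffs within $12\varepsilon+2\le14\varepsilon$ for all $k,l$.

**Step 5: Count sketches.** There are at most $(N+1)^n$ choices of $J$. Each positive $p_j$ is a power of two in $[1/F,1]$, so it has at most $N$ possible values. The relative orders are given by the signs of $h\le2KN^2$ affine functions of at most $n$ variables. These have at most $(2h+1)^n$ sign vectors. There are thus $\exp(O(n\Lambda))$ sketches. ∎

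## B Proof of the full-information regret bound

Suppose the payoffs of $n$ experts lie in an interval of length $D$ in each round. Exponential weights then has regret at most $D\sqrt{T\log(n)/2}$ on every sequence, measured with its mixed payoffs (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2).

A node split at scale $\varepsilon$ has diameter at most $28\varepsilon$. This includes the root, whose diameter is at most $2F$. By Lemma 3, the node's regret against any child is

$$O\Big(C\varepsilon\sqrt{T\Lambda^3N\bar\kappa/\varepsilon^2}\Big)=O\big(C\Lambda^{3/2}\sqrt{N\bar\kappa T}\big).$$

A node split into singletons has diameter at most 14, so its regret is $O(C\sqrt{TN\Lambda})$ by Lemma 1. These regrets telescope along the path of $O(\Lambda)$ nodes leading to the best strategy in $V$. Each configuration is fixed before the defender's draw, so realized and mixed payoffs have the same expectation. This proves the first bound.

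For the second, put $y_{kl}(w)=f_l^k(w)-f_{l-1}^k(w)\in[-1,1]$, with $f_0^k=0$. With $x(t)$ as in Section 5.1,

$$r_t(w)=\langle y(w),x(t)\rangle,\qquad\|x(t)\|_2^2\le\|x(t)\|_\infty\|x(t)\|_1\le C^2F.$$

Run projected gradient ascent on $\operatorname{conv}\{y(w):w\in V\}$, and play a random $w\in V$ whose vector $y(w)$ has the iterate as its mean. With a tuned constant step size, the regret is at most the Euclidean diameter times the gradient bound times $\sqrt T$ (Zinkevich, 2003). This is at most $2\sqrt{KF}\cdot C\sqrt F\cdot\sqrt T$. ∎

## C Proof of the full-information lower bound

Both lower bounds use the following conventions.

- Attackers have $\rho_j^k=\lambda_j^k-1$, so $u_j^k(w)=\lambda_j^k-w_j$.
- Each type has a *list* of targets with valuations in $[1/2,1]$. Any unlisted target $j$ has valuation $j/(8N)$.
- The defender has $\rho_j^r=0$. A target is *harmful* if $\lambda_j^r=-1$ and *harmless* if $\lambda_j^r=0$.
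- Unused targets are harmless and unlisted. Unused types have empty lists and never appear.

We draw the follower sequence at random before play. Averaging then yields a deterministic sequence with at least the same expected regret.

**Step 1: The game.** Let $s=\lfloor\min\{F,\sqrt{\kappa N}/8\}\rfloor\ge1$. Let $n\ge2$ be the largest even integer not exceeding $\min\{K,N/(4s),\kappa N/(4s^2)\}$. Since $\kappa\le N$,

$$ns^2=\Omega(\min\{KF^2,NF,\kappa N\}).$$

Give each of $n$ types its own disjoint list of $4s$ targets, with valuations $1,1-\delta,\dots,1-(4s-1)\delta$, where

$$\delta=\frac4{3ns(5s-1)}.$$

The first $3s$ targets are harmful and the last $s$ are harmless. We have $(4s-1)\delta\le1/2$ and $\delta\ge1/(4ns^2)\ge1/(\kappa N)$, so the crowding is at most $\kappa$.

All followers have intensity $s$. None attacks an unlisted target, since that would require coverage at least $3/8$ on each of $3s+1\ge4$ listed targets.

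**Step 2: The cost of redirecting attacks.** Suppose a type attacks $v\ge1$ harmless targets. Then $2s+v$ of its harmful targets are unattacked, and their utilities are at most the valuation of its $v$-th harmless target. The coverage on these targets is at least

$$c(v)=\delta\sum_{i=1}^{2s+v}(i+v-1)=\frac\delta2(2s+v)(2s+3v-1).$$

The ratio $c(v)/v=\frac\delta2\big(2s(2s-1)/v+8s-1+3v\big)$ is nonincreasing on $\{1,\dots,s\}$, and $c(s)=2/n$. Hence $v\le(sn/2)\,c(v)$.

The quantity $f_s^k(w)+s$ equals $v$ plus the coverage on the attacked harmful targets. Since $sn/2\ge1$, it is at most $sn/2$ times the coverage on the list of type $k$. Summing over types gives

$$\frac1n\sum_{k=1}^nf_s^k(w)\le-\frac s2\qquad\text{for every }w\in\mathcal W.\tag{C.1}$$

Conversely, the defender can choose any $n/2$ types and lower all their harmful targets to the level of their last harmless target. This uses exactly the whole budget. By optimistic tie-breaking, the payoff is $0$ against the chosen types and $-s$ against the others.

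**Step 3: A random sequence.** In each round, independently, all $C$ followers take one common uniformly random type. By (C.1), every algorithm earns at most $-CsT/2$ in expectation.

Pair up the types, and in hindsight choose the more frequent type in each pair. Let $S$ be the difference between the two counts in a pair, and let $\mu=2T/n\ge1$. Then $\mathbb ES^2=\mu$ and $\mathbb ES^4\le\mu+3\mu^2\le4\mu^2$. As in the lower bound of Chen et al. (2026), Hölder's inequality gives $\mathbb E|S|\ge(\mathbb ES^2)^{3/2}/(\mathbb ES^4)^{1/2}\ge\sqrt\mu/2$. Therefore

$$\mathbb E[R(T)]\ge\frac n2\cdot\frac{Cs}2\,\mathbb E|S|\ge\frac{C\sqrt{2ns^2T}}8.\qquad∎$$

## D Proof of the aggregate-feedback regret bound

**Step 1: Reduce to a Bayesian problem.** There are finitely many follower sequences and finitely many deterministic policies that play in $V$. By the minimax theorem, it suffices to bound the expected regret for each known prior on sequences.

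Let $W\in V$ be a best strategy in hindsight, and let $J$ be an auxiliary target drawn from the distribution $W$. In round $t$, draw $w(t)$ from the posterior law of $W$, and write $O_t=(w(t),\nu(t))$. Let $\mathbb E_t$ and $I_t$ denote expectation and mutual information under the posterior given $O_1,\dots,O_{t-1}$. Under this posterior, $w(t)$ is independent of $(W,J,x(t))$.

Put $a_j=a_j(W)$ and $a_0=(\rho_J^r-\lambda_J^r)\,a_J(W)$, and abbreviate $x=x(t)$. Then

$$\mathbb E_t[r_t(W)-r_t(w(t))]=\sum_{j=1}^N\lambda_j^r\,\mathbb E_t\langle a_j,x-\mathbb E_tx\rangle+\mathbb E_t\langle a_0,x-\mathbb E_tx\rangle.\tag{D.1}$$

**Step 2: Compare covariance with information.**

**Lemma 4.** *Let $a$ be one of $a_0,\dots,a_N$. Let $Z$ be a function of $(W,J)$, and let $Z'$ be a function of $Z$. Put*

$$\xi=\mathbb E_t[a\mid Z]-\mathbb E_t[a\mid Z'],\qquad\Delta=\mathbb E_t[x\mid Z]-\mathbb E_t[x\mid Z'].$$

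*If $\xi$ lies in a fixed subspace of dimension $d$, then*

$$|\mathbb E_t\langle a,\Delta\rangle|\le C\sqrt{2d\,I_t(Z;O_t\mid Z')}.$$

*Proof.* The vector $\Delta$ is a function of $Z$ and has mean zero given $Z'$. Hence $\mathbb E_t\langle a,\Delta\rangle=\mathbb E_t\langle\xi,\Delta\rangle$. Let $\Sigma=\mathbb E_t[\xi\xi^\top]$, with pseudoinverse $\Sigma^+$. Cauchy–Schwarz gives

$$(\mathbb E_t\langle\xi,\Delta\rangle)^2\le\mathbb E_t[\xi^\top\Sigma^+\xi]\;\mathbb E_t[\Delta^\top\Sigma\Delta]\le d\,\mathbb E_t[\Delta^\top\Sigma\Delta].$$

A difference of nested conditional expectations is an orthogonal projection in $L^2$, so $\Sigma\preceq\mathbb E_t[aa^\top]$.

Draw $J'$ from $w(t)$, and form $a'$ from $(w(t),J')$ as $a$ is formed from $(W,J)$. Then $a'$ is an independent copy of $a$, so

$$\mathbb E_t[\Delta^\top\Sigma\Delta]\le\mathbb E_t\langle a',\Delta\rangle^2.$$

Given $(w(t),J')$, the number $\langle a',x\rangle$ is a function of $\nu(t)$ with values in $[0,2C]$. Its conditional means given $Z$ and given $Z'$ differ by $\langle a',\Delta\rangle$. Pinsker's inequality therefore gives $\mathbb E_t\langle a',\Delta\rangle^2\le2C^2I_t(Z;O_t\mid Z')$. ∎

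By the chain rule, with $\mathrm H$ denoting entropy,

$$\sum_t\mathbb E\,I_t(Z;O_t\mid Z')\le\mathrm H(Z).\tag{D.2}$$

**Step 3: Decompose by displacement.** Let $i_*=\lceil\log_2N\rceil$. For $0\le i\le i_*$, define

$$Z_{j,i}=\{(k,\pi_k(j,W)):|\pi_k(j,W)-\pi_k^0(j)|\ge2^i\}.$$

Then $Z_{j,0}$ determines $a_j$, each $Z_{j,i}$ determines $Z_{j,i+1}$, and $Z_{j,i_*}$ is empty. Consequently,

$$\mathbb E_t\langle a_j,x-\mathbb E_tx\rangle=\sum_{i<i_*}\mathbb E_t\big\langle a_j,\ \mathbb E_t[x\mid Z_{j,i}]-\mathbb E_t[x\mid Z_{j,i+1}]\big\rangle.$$

Apply Lemma 4 to the $i$-th term. The summands of $a_j$ from types recorded in $Z_{j,i+1}$ cancel in $\xi$. The remaining summands lie in the span of the $e_{kl}$ with $l\le F$ and $|l-\pi_k^0(j)|<2^{i+1}$. Let $d_{j,i}$ be the dimension of this span. Each pair $(k,l)$ is counted for fewer than $2^{i+2}$ targets, so

$$\sum_jd_{j,i}\le KF\,2^{i+2}.\tag{D.3}$$

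To bound the entropy of $Z_{j,i}$, use a reference law that treats types independently. It omits each type with probability $1-1/(2N)$, and otherwise records a uniform rank. Entropy is at most cross-entropy, so

$$\mathrm H(Z_{j,i})\le\mathbb E|Z_{j,i}|\,\log(2N^2)+K/N.$$

Lemma 2 gives $\sum_j|Z_{j,i}|\le6K\kappa N/2^i$. Since $2^i<N$ for $i<i_*$,

$$\sum_j\mathrm H(Z_{j,i})\le13K\kappa N\,2^{-i}\log(2N).\tag{D.4}$$

**Step 4: Sum the terms.** Use $|\lambda_j^r|\le1$, Cauchy–Schwarz over $(t,j)$, and (D.2)–(D.4). Each of the $i_*$ scales contributes at most

$$C\sqrt{2T\sum_jd_{j,i}\sum_j\mathrm H(Z_{j,i})}\le CK\sqrt{104\,\kappa NFT\log(2N)}$$

to the expected sum of (D.1) over all rounds.

For the last term of (D.1), take $Z=(J,\pi_1(J,W),\dots,\pi_K(J,W))$ and $Z'$ constant. Then $Z$ determines $a_0$, and we may use $d=KF$ and $\mathrm H(Z)\le(K+1)\log N$. This term contributes at most $2CK\sqrt{FT\log N}$. Adding the contributions proves Theorem 2. ∎

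## E Proof of the aggregate-feedback lower bound

We use the conventions of Appendix C. Let $n\ge4$ be the largest multiple of 4 with $2n+3\le K$, and set

$$m=\lfloor F/n\rfloor,\qquad H=nm/4,\qquad L=\lfloor C/1000\rfloor,\qquad\delta=\frac2{n(2m+1)}.$$

The hypotheses give $K/5\le n\le K/2$, $F/8\le H\le F/4$, $nH\le L$ and $1/\delta\le6H$.

**Step 1: The game.** There are $n$ harmful *switches*, indexed by $\mathbb Z_n$, one harmless *sink*, and a *line* of $2H$ targets. The line has segments $p=0,\dots,n/4-1$. Segment $p$ contains a harmful target $h_{p,q}$ and a harmless target $g_{p,q}$ for each $q=1,\dots,m$. This uses $2H+n+1\le F\le N$ targets.

Put $y_p=1-2p/n$. A type that lists the line values $h_{p,q}$ at $y_p-(2q-1)\delta$ and $g_{p,q}$ at $y_p-2q\delta$. There are $2n+3$ types:

- *Signal type* $k\in\mathbb Z_n$ lists the line and, for each $p$, switch $k+p$ at valuation $y_p$.
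- The *twin type* lists the line, and the sink at valuation 1.
- *Guard type* $i\in\mathbb Z_n$ lists switch $i$ at valuation 1 and the sink at valuation $1-2/n$.
- Two *noise types* list, respectively, all targets $h_{p,q}$ and all targets $g_{p,q}$, evenly spaced in $[1/2,1]$.

Each type's valuations are at least $1/(8N)$ apart, so the crowding is at most 8.

A round is specified by $\zeta\in\{0,1\}^{\mathbb Z_n}$ and $Y\in\{0,\dots,L\}$. Its followers are:

- for each $(k,p,q)$, a follower of signal type $k$ with intensity $(2m+1)p+2q-1+\zeta_{k+p}$, and a twin with intensity $2mp+2q-\zeta_{k+p}$;
- $E=\lceil912L/n\rceil$ guards of each guard type, with intensity 1;
- $Y$ followers of the first noise type and $L-Y$ of the second, with intensity $H$.

All intensities lie in $\{1,\dots,F\}$. The number of followers is $2nH+nE+L\le916L\le C$.

**Step 2: Canonical strategies.** For $X\subset\mathbb Z_n$ with $|X|=n/2$, let $w^X$ put coverage $2/n$ on each switch in $X$. Call these strategies *canonical*. For a signal type, covering the switch of segment $p$ moves it from $y_p$ to $y_{p+1}$, that is, from just above the segment to just below it.

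Consider the two followers indexed by $(k,p,q)$, and change $\zeta_i$ from 0 to 1, where $i=k+p$. The twin stops attacking $h_{p,q}$. The signal follower starts attacking $h_{p,q}$ if $i\notin X$, and $g_{p,q}$ if $i\in X$.

For fixed $(p,q)$, each $i$ arises from exactly one $k$. Put $Z=\sum_{i\in X}\zeta_i$. Up to constants depending on $X$ and the target, every $h_{p,q}$ has count $Y-Z$ and every $g_{p,q}$ has count $Z-Y$. All other counts are constant. Thus the feedback is a function of $X$ and $Y-Z$, and

$$r(w^X)=r_0+H(Z-Y).\tag{E.1}$$

The constant $r_0$ does not depend on $X$. To see this, take $\zeta=0$ and $Y=0$. Covering switch $i$ has three effects, each the same for every $i$:

- Its $E$ guards move to the sink, by optimistic tie-breaking.
- The $H$ signal followers with $k+p=i$ replace the switch by $h_{p,q}$, which leaves the payoff unchanged.
- The remaining $\sum_pm(n/4-1-p)$ attacks on the switch each cost $2/n$ less.

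**Step 3: Every other strategy is worse.** Given $w\in\mathcal W$, let $I$ be the set of switches with coverage at least $2/n$, and put $b=1-2|I|/n$. If $b=0$, then $w$ is canonical. Otherwise $b\ge2/n$. Extend $I$ by a fixed rule to a set $X=X(w)$ of size $n/2$. Then $D:=\|w-w^X\|_1\le2b$. We compare $w$ with $w^X$ for arbitrary $(\zeta,Y)$.

*Guards.* Under $w$, guards of type $i\notin I$ attack their switch. These switches have total coverage at most $b$. So the payoff from guards is at most $-E(n-|I|-b)$, compared with $-En/2$ under $w^X$. The loss is at least

$$Eb(n/2-1)\ge Enb/4\ge228Lb.$$

*Other followers.* Suppose a threshold $\tau$ strictly separates a follower's attacked and unattacked targets under $w^X$. Pair each target that enters its attack set under $w$ with one that leaves. In each pair, at least one target $j$ satisfies

$$|w_j-w_j^X|\ge|u_j^k(w^X)-\tau|.\tag{E.2}$$

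The payoff from this follower therefore changes by at most $D$ plus the number of targets satisfying (E.2).

For a noise follower, take $\tau=5/16$. Every utility is at least $3/16$ from $\tau$, so the change is at most $7D$.

For signal and twin types, listed utilities under $w^X$ lie on the grid $1-\delta\mathbb Z$. Ties occur only between two switches, at ranks $(2m+1)p$ and $(2m+1)p+1$ of a signal type. No signal intensity is a multiple of $2m+1$. We may therefore take $\tau$ to be $\delta/2$ below the follower's last attacked utility.

Within a type, different intensities then have thresholds at least $\delta$ apart, and every threshold is at least $\delta/2$ from every utility. So target $j$ satisfies (E.2) for at most $4|w_j-w_j^X|/\delta$ intensities of that type. Each of the $n$ signal types has at most one follower per intensity, and the twin type has at most $n$. The total change from these $2nH$ followers is at most

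$$(8n/\delta+2nH)D\le50nHD\le50LD.$$

The non-guards together yield a gain of at most $57LD\le114Lb$. Hence, for every noncanonical $w$ and every $(\zeta,Y)$,

$$r(w)\le r(w^{X(w)})-114Lb\le r(w^{X(w)})-L/n.\tag{E.3}$$

**Step 4: A family of random sequences.** Split the switches into $n/2$ pairs. Let $X^*$ contain one switch from each pair, and set $\epsilon=L/(20\sqrt T)\le1/2$. Independently across rounds and coordinates, let $\zeta_i$ be Bernoulli with mean $(1+\epsilon)/2$ for $i\in X^*$ and $(1-\epsilon)/2$ otherwise. Independently, draw $Y$ from

$$Q(y)=\frac2{L+2}\sin^2\frac{\pi(y+1)}{L+2},\qquad y=0,\dots,L.$$

With $Q$ extended by zero, this law satisfies

$$\sum_{y\in\mathbb Z}\Big(\sqrt{Q(y+1)}-\sqrt{Q(y)}\Big)^2=2-2\cos\frac\pi{L+2}\le\frac{10}{L^2}.\tag{E.4}$$

Let $X_t=X(w(t))$, with $X(w^X)=X$, and let $T'$ count the noncanonical rounds. Comparing with $w^{X^*}$ and using (E.1) and (E.3),

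$$\mathbb E[R(T)]\ge\frac{\epsilon H}2\sum_t\mathbb E|X_t\triangle X^*|+\frac Ln\,\mathbb ET'.\tag{E.5}$$

**Step 5: Bound the information.** Compare two choices of $X^*$ that differ in one pair.

In a noncanonical round, revealing all of $(\zeta,Y)$ gives Kullback–Leibler divergence at most $8\epsilon^2/(1-\epsilon^2)\le11\epsilon^2$.

In a canonical round, suppose first that $X_t$ contains both switches of the pair or neither. Then $Y-Z$ has the same law under both choices. Suppose instead that it contains exactly one, say $i$. By data processing, it suffices to compare the two laws of $Y-\zeta_i$. At $y$, these differ by $\epsilon|Q(y+1)-Q(y)|$, and each is at least $(Q(y+1)+Q(y))/4$. Bounding the divergence by $\chi^2$ and using (E.4) gives at most

$$4\epsilon^2\sum_y\frac{(Q(y+1)-Q(y))^2}{Q(y+1)+Q(y)}\le\frac{80\epsilon^2}{L^2}.$$

By the chain rule, the divergence between the two transcripts is at most

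$$80T\epsilon^2/L^2+11\epsilon^2\,\mathbb ET'=0.2+11\epsilon^2\,\mathbb ET'.\tag{E.6}$$

**Step 6: Conclude.** Suppose that for every $X^*$ the expected regret is less than

$$R_0=\frac{\epsilon nHT}{16}=\frac{nHL\sqrt T}{320}.$$

Then (E.5) gives $\mathbb ET'\le n^2H\sqrt T/320$. Since $\sqrt T\ge C^2K^2F\ge L^2n^2H$, the quantity (E.6) is at most $1/2$. By Pinsker's inequality, the two transcript laws are within total variation $1/2$.

The set $X_t$ cannot agree with both choices of $X^*$ on the pair where they differ. For uniformly random $X^*$, it therefore disagrees with $X^*$ on each pair with probability at least $1/4$. Thus $\mathbb E|X_t\triangle X^*|\ge n/8$, and (E.5) makes the average regret at least $R_0$. This is a contradiction.

Some choice of $X^*$ therefore gives expected regret at least $R_0=\Omega(CKF\sqrt T)$. ∎
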